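\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{Discovering Space and Its Fields from Two Anonymous Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field theory is written in terms of points, but an uncalibrated observer is
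never told what the points are.  We show that linear dynamics alone can supply
them.  Consider Maxwell's equations for forms of unknown degree on an unknown
closed manifold, with a switch that selects one of two unknown media.  The
observer reads one real number from an unknown linear sensor, which may be
completely nonlocal.  Suppose that the wave speed of one medium is generic.  We
prove that, for every nonzero sensor and every nonzero initial state, the
readings determine the manifold, its dimension, the form degree, the twist, both
media, the initial state, and the sensor.  The competing model needs to be
minimal but need not be generic.  The only remaining freedoms are a
diffeomorphism, two units, and electric--magnetic exchange.  The proof rests on
a description of locality that uses no chart: a field has finite support exactly
when the words in the two generators, applied to it, span spaces of polynomially
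growing dimension.  The genericity condition is explicit and holds almost surely
for Gaussian random wave speeds.  Without it, even the fundamental group is not
identifiable.
\end{abstract}

\section{Introduction}

Zhang and Xu \cite{zhangxu} ask whether anonymous experiments can reveal the
language of a physical law: its carrier, form degrees, twist, primal--dual
structure, and gauge.  They recover this language on a finite cell complex.
Their record contains a fingerprint operator whose eigenvectors are the cells,
an observation of the boundary operator, refinement maps, an orientation
reversal, and two probes whose joint commutant is assumed to be scalar.  The
carrier is thus encoded directly in the apparatus.  They also argue that
locality has no meaning in an unknown chart, and they leave smooth manifolds as
a future direction.

The underlying question is whether space itself can be discovered when no
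instrument addresses it.  The spectrum of one evolution does not suffice in
general \cite{sunada}.  Nonlinear interactions can reveal points, because they
multiply fields at the same place \cite{kempf,chenwang}.  A linear theory such
as Maxwell's offers no such product.  We show that a second, unknown, linear
medium can take its place.

This paper makes three contributions.  (i) We characterize finitely supported
fields by a growth condition that is invariant under every change of linear
chart.  It follows that any other description of the same dynamics by
differential operators, on any manifold, reads each of its field values from
finitely many points of the true carrier (Theorem~\ref{thm:locality}).  (ii) We
prove that two generic media have scalar commutant, and that every invertible
map intertwining them with any other pair of media is a pullback, up to units
and duality (Theorem~\ref{thm:gauge}).  (iii) We deduce that one scalar channel
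and one binary switch identify the whole language on an arbitrary closed
manifold of dimension at least two (Theorem~\ref{thm:sensor}).

\section{Related work and distinction}

The problem, and the view of material nuisance as a commutant that two probes
collapse, come from \cite{zhangxu}.  Efe and Ozakin \cite{efe} recover a latent
domain from linearly mixed signals by learning a translation symmetry.  Our
carriers need have no symmetry.  Closest in spirit is the work of Cotler,
Penington, and Ranard \cite{cotler}, who argue that the spectrum of a generic
local Hamiltonian on finitely many subsystems determines those subsystems.  Their
locality is a tensor factorization in finite dimensions.

In spectral geometry, an operator intertwining two Laplacians is known to come
from an isometry if it also respects multiplication operators \cite{connes},
positivity \cite{abt}, or disjointness of supports \cite{ak}.  Kempf
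\cite{kempf} and Chen and Wang \cite{chenwang} obtain this pointwise structure
from the coefficients of a nonlinear interaction.  In each case pointwise
structure is part of the hypothesis or of the data.  Here it is a conclusion.

Boundary control recovers manifolds \cite{bk}, and Maxwell media of the class
used below \cite{kls}, from measurements on a known boundary.  Feizmohammadi and
Krupchyk \cite{fk} use one passive wave observed on a known open set.  Tzou
\cite{tzou} observes a nonlinear wave at a single point, using controlled
sources.  Our experiment has no known region, source, or sensor position, and
the degree of the field is unknown.  It uses a switch instead, so these data
sets are not comparable with ours.

Realization theory identifies a minimal finite-dimensional bilinear system up to
similarity \cite{dir}; see \cite{by} for quantum systems.  Our last step is an
infinite-dimensional version of that argument.  The main work is to show that
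the similarity is geometric.  Three further ideas are borrowed.  The growth
condition is finiteness of Gelfand--Kirillov dimension \cite{kl}.  The
genericity condition adapts Le Gal's transcendence condition on Taylor
coefficients \cite{legal}, introduced for o-minimality.  Separating states by
successive derivatives of one generic function along a flow follows Takens
\cite{takens}.

\section{Problem and identifiability}
\label{sec:theory}

The hidden carrier is a closed connected smooth manifold $M$ of dimension
$n\geq2$, with orientation line bundle $o$.  The two sectors have degrees
$1\leq k\leq l$ with $k+l=n+1$.  The twist $\tau$ is a flat real line bundle with
holonomy in $\{\pm1\}$.  We take $\tau$ trivial when $k=1$, so that the potential
is then an ordinary function.  A \emph{field} is a section $F=(B,D)$ of
\[
 \cE=(\Lambda^kT^*M\otimes\tau)\oplus(\Lambda^lT^*M\otimes\tau\otimes o).
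\]
A \emph{medium} is a smooth Riemannian metric $g$ together with a smooth
impedance $Z>0$.  It assigns to $F$ the forms $E$ and $H$, of degrees $k-1$ and
$l-1$, such that
\begin{equation}
 E\wedge\widetilde D=Z\langle D,\widetilde D\rangle_g\vol_g,\qquad
 \widetilde B\wedge H=Z^{-1}\langle\widetilde B,B\rangle_g\vol_g
 \label{eq:constitutive}
\end{equation}
for all fields $\widetilde F=(\widetilde B,\widetilde D)$.  Maxwell's equations
and the energy product are
\begin{equation}
 \partial_tF=GF:=\bigl(-\dd E,\,(-1)^k\dd H\bigr),\qquad
 \langle F,\widetilde F\rangle=\int_M E\wedge\widetilde D+\widetilde B\wedge H.
 \label{eq:maxwell}
\end{equation}
The case $k=1$ is acoustics, and $(n,k)=(3,2)$ is electromagnetism.  Any positive
scalar permittivity and permeability on a Riemannian manifold can be put in this
form by a conformal change of metric.  The state space $\cH$ is the real space of
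exact $L^2$ fields.  It does not depend on the medium.

A \emph{system} $\Sigma$ consists of $(M,k,\tau)$ and two media $(g_0,Z_0)$ and
$(g_1,Z_1)$, with generators $G_0$ and $G_1$.  An \emph{intertwiner} from
$\Sigma$ to another system $\Sigma'$ is a bounded linear map $U:\cH\to\cH'$ with
$Ue^{tG_i}=e^{tG_i'}U$ for $i=0,1$ and all $t$.  It is not assumed to preserve
energy, sectors, or supports.

Some changes of description are invisible to every experiment.  When $k=l$, one
may \emph{exchange sectors}, replacing $(B,D,\tau,Z_i)$ by
$(D,(-1)^{k+1}B,\tau\otimes o,1/Z_i)$.  We call $U$ a \emph{gauge equivalence} if
$n'=n$, $k'=k$, and, possibly after this exchange in $\Sigma'$,
\begin{equation}
 \begin{gathered}
 U(B,D)=(c_B\,\varphi^*B,\;c_D\,\varphi^*D),\\
 \tau'\cong\varphi^*\tau,\qquad g_i'=\varphi^*g_i,\qquad
 Z_i'=\frac{c_B}{c_D}\,\varphi^*Z_i\qquad(i=0,1)
 \end{gathered}
 \label{eq:gauge}
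\end{equation}
for a diffeomorphism $\varphi:M'\to M$ and constants with $c_Bc_D>0$.

\subsection{Generic media}

Only one scalar function has to be generic.  Fix any medium $(g_0,Z_0)$ and any
background medium $(g,Z)$ with generator $G$.  Medium $1$ is obtained by
multiplying the background wave speed by a smooth function $a>0$:
\begin{equation}
 (g_1,Z_1)=(a^{-2}g,\;a^{k-l}Z),\qquad\text{so that}\qquad G_1F=G(aF).
 \label{eq:modulation}
\end{equation}

Fix a finite atlas with flat trivializations of $\tau$.  Write $\delta_g$ for the
codifferential.  The \emph{fixed coefficients} are the coefficients of $G_0$,
$G$, $\delta_{g_0}\dd$, and $\delta_g\dd$ in these charts.  Let
$\mathbf x=(x_1,\ldots,x_N)$ be distinct points, each with a chosen chart.  Let
$\K_{\mathbf x}\subset\R$ be the subfield generated by the partial derivatives,
of all orders $\geq0$, of the fixed coefficients at these points.  The
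\emph{defect} of a finite family of reals over a subfield of $\R$ is its size
minus its transcendence degree.

\begin{definition}
The function $a$ is \emph{free} if, for every $N$ and $\mathbf x$, every finite
family of derivatives $\partial^\gamma a(x_i)$, indexed by distinct pairs
$(i,\gamma)$, has defect at most $nN$ over $\K_{\mathbf x}$.  A system is
\emph{free} if it has the form \eqref{eq:modulation} with $a$ free and, when
$k=l$, with $Z$ nonconstant.
\end{definition}

The bound allows one algebraic coincidence for each coordinate of $\mathbf x$.
The condition on $Z$ removes the continuous duality symmetry of constant
impedance.

\begin{proposition}[Freeness is typical]
\label{prop:generic}
For every $(M,k,\tau)$, $(g_0,Z_0)$, and $(g,Z)$, the function $e^f$ is free for
a residual set of $f\in C^\infty(M)$.  It is almost surely free if
$f=\sum_j\zeta_jf_j$, where the $\zeta_j$ are independent standard Gaussians, the
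$f_j$ have dense span in $C^\infty(M)$, and $\sum_j\|f_j\|_{C^r}<\infty$ for
every $r$.
\end{proposition}

\subsection{Locality, gauge, and identification}

Let $\cW_r$ be the real span of the words of length at most $r$ in $G_0,G_1$.  A
distributional field $F$ has \emph{polynomial growth} if
$\dim\cW_rF=O(r^\nu)$ for some $\nu$.  This condition makes no reference to $M$.

\begin{theorem}[Chart-free locality]
\label{thm:locality}
Let $\Sigma$ be free.
\begin{enumerate}
\item[(a)] An exact distributional field has polynomial growth if and only if its
support is finite.
\item[(b)] Let $G_0',G_1'$ be linear differential operators of any order, with
smooth coefficients, on any vector bundle over any manifold $M'$.  Let $U$ be a
continuous linear map from smooth exact fields on $M$ to smooth sections on $M'$,
with $UG_i=G_i'U$ for $i=0,1$.  Then, for each $x'\in M'$, the value
$(U\dd\alpha)(x')$ depends only on finitely many derivatives of the potential
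$\alpha$ at finitely many points of $M$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Commutant and residual gauge]
\label{thm:gauge}
Let $\Sigma$ be free.
\begin{enumerate}
\item[(a)] Every intertwiner from $\Sigma$ to itself is a real scalar.  The only
closed subspaces of $\cH$ invariant under both forward evolutions are $0$ and
$\cH$.
\item[(b)] Every invertible intertwiner from $\Sigma$ to any system $\Sigma'$ is
a gauge equivalence.
\end{enumerate}
\end{theorem}

The competitor $\Sigma'$ may have any dimension, topology, degree, twist, and
media.  Part (b) also identifies $\Sigma$ through a nonlinear change of state
variables that is differentiable at $0$ with invertible derivative, because that
derivative is an intertwiner.

An \emph{experiment} is a system together with an initial state $F_0\in\cH$ and a
bounded linear sensor $\psi:\cH\to\R$.  The observer chooses a finite schedule
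$w=((i_1,t_1),\ldots,(i_r,t_r))$ of switch positions $i_j\in\{0,1\}$ and
durations $t_j\geq0$.  Each run starts from $F_0$, and $(B,D)$ is continuous when
the switch is thrown.  The \emph{record} is the function
\[
 y(w)=\psi(S_wF_0),\qquad S_w=e^{t_rG_{i_r}}\cdots e^{t_1G_{i_1}}.
\]
As in realization theory, the experiment is \emph{minimal} if the states $S_wF_0$
span a dense subspace and no nonzero $F$ has $\psi(S_wF)=0$ for all $w$.

\begin{theorem}[Identification from one channel]
\label{thm:sensor}
Let $\Sigma$ be free, and let $F_0\neq0$ and $\psi\neq0$ be arbitrary.  Then
$(\Sigma,F_0,\psi)$ is minimal.  If a minimal experiment $(\Sigma',F_0',\psi')$
has the same record, then there is a gauge equivalence $U$ with $F_0'=UF_0$ and
$\psi'U=\psi$.
\end{theorem}

Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Why the hypotheses are necessary}

First, the switch must change the medium.  If $G_0=G_1$, every field has linear
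growth, the commutant is infinite dimensional, and an eigenmode produces a record
consisting of a single tone.

Second, genericity cannot be dropped, however many media are available.  Sunada
\cite{sunada} constructs finite covers $M$ and $M'$ of a common closed manifold
from almost conjugate subgroups of a finite deck group.  They can be chosen with
nonisomorphic fundamental groups.  Transplantation \cite{berard} identifies their
spaces of forms by a linear combination of deck transformations of a common
cover.  It therefore intertwines the generators of all media pulled back from the
base.  For such media, every record on $M$ is also a record on $M'$.

Third, minimality excludes dimensions that are never excited.  The map
$(B,D)\mapsto(B,D\wedge\dd\theta)$ embeds any experiment on $M$ in an experiment
on $M\times S^1$, with product media and the same record.

\section{Stages of blind recovery}

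In the first stage (state space), the record determines the pair $(G_0,G_1)$ up
to bounded similarity.  The two media conserve different energies, but they share
one symplectic form, which is defined without a metric.  Invariant subspaces
therefore have invariant complements.  Together with the scalar commutant, this
turns equality of records into a bounded intertwiner.

In the second stage (locality), polynomial growth selects the finitely supported
fields.  A field of polynomial growth solves many differential equations built
from iterated commutators of $G_0^2$ and $G_1^2$.  Their symbols confine its
singularities to finitely many points.  If a smooth part remained, it would solve
an overdetermined system, and this would impose more relations on the Taylor
coefficients of $a$ than freeness allows.

In the third stage (carrier), each point is labeled by the polynomial relations
among the commutator symbols on its cotangent space.  These relations can be read
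from rates of loss of regularity, which intertwiners preserve.  For a free system
the labels of distinct points are incomparable, so an intertwiner induces a map
of points.

In the final stage (type and gauge), boundedness in energy makes the intertwiner
act pointwise.  It takes exact forms to closed forms, and this fixes the degree
and the twist.  Maxwell's equations then leave only the constants in
\eqref{eq:gauge}.

\section{Discussion}

In this setting the fingerprint, the boundary observation, the refinement maps,
and the orientation reversal of \cite{zhangxu} are all unnecessary.  The two
probes need not be designed or known, and their scalar commutant is proved rather
than assumed.  The unknown-chart obstruction of \cite{zhangxu} remains valid for
an unrestricted class of operators.  Theorem~\ref{thm:locality} shows that a
generic pair of Maxwell operators nevertheless carries its own notion of support.

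These results concern uniqueness from the exact record over all schedules.  They
give no algorithm and no sample bound, and stability cannot be uniform because
the two media may be arbitrarily close.  We do not treat boundaries,
birefringence, or axion terms in the true system.  For competitors outside the
class \eqref{eq:constitutive}, we prove Theorem~\ref{thm:locality}(b) but not a
full classification.

\section{Conclusion}

Two anonymous linear media, one with a generic wave speed, determine which fields
are localized.  The carrier, its dimension, the form degree, the twist, and both
constitutive laws follow from this.  A single uncalibrated sensor suffices to
identify all of them, up to the gauge \eqref{eq:gauge}.

\appendix

\section{Proof details}
\label{app:proofs}

\subsection{The common symplectic form}

For $s\in\mathbb Z$, let $\cH^s$ be the exact fields of Sobolev class $s$.  Write
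$\cH^\infty$ and $\cH^{-\infty}$ for the smooth and the distributional exact
fields.  We use the following standard consequences of Hodge theory, with the
weighted products in \eqref{eq:maxwell}.  The space $\cH^\infty$ is dense in each
$\cH^s$.  Each $G_i$ is an isomorphism $\cH^{s+1}\to\cH^s$.  It is skew-adjoint
on $\cH$ for its own energy $\langle\cdot,\cdot\rangle_i$, with domain $\cH^1$
and compact inverse.  That energy pairs $\cH^s$ and $\cH^{-s}$ perfectly.

For exact fields $F=(-\dd\eta_1,(-1)^k\dd\eta_2)$ and $\widetilde F$, put
\[
 \omega(F,\widetilde F)=\int_M\eta_1\wedge\widetilde D+\widetilde B\wedge\eta_2.
\]
By Stokes' theorem this does not depend on the choice of $\eta_1,\eta_2$.  For
every section $u$ of $\cE$, exact or not, and for $i=0,1$,
\begin{equation}
 \omega(G_iu,\widetilde F)=\langle u,\widetilde F\rangle_i,
 \qquad\text{so}\qquad
 \omega(F,\widetilde F)=\langle G_i^{-1}F,\widetilde F\rangle_i.
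 \label{eq:omega}
\end{equation}
Thus $\omega$ is antisymmetric, both $G_i$ are skew for $\omega$, and $\omega$
identifies $\cH^{-\infty}$ with the dual of $\cH^\infty$.

\begin{lemma}
\label{lem:adjoint}
The following hold for systems and for their finite direct sums.
\begin{enumerate}
\item[(a)] An intertwiner $U$ has the same adjoint $U^*$ for both energies.  This
adjoint is an intertwiner, and $\omega'(UF,F')=\omega(F,U^*F')$.
\item[(b)] A closed subspace $\Gamma$ invariant under both forward evolutions has
the same orthogonal projection for both energies.  This projection is an
intertwiner.
\item[(c)] An intertwiner acts boundedly $\cH^s\to\cH'^s$ for all $s$, with
$UG_i=G_i'U$.  If it is invertible for $s=0$, it is invertible for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The adjoint for energy $i$ intertwines the $i$th groups.  It satisfies the
stated identity by \eqref{eq:omega}, and that identity determines it
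independently of $i$.

(b) Since $G_i$ has discrete spectrum, simultaneous Diophantine approximation
gives $t_j\to\infty$ with $e^{t_jG_i}\to I$ strongly.  Hence $\Gamma$ is also
invariant for negative times and reduces $G_i$.  So $G_i^{-1}\Gamma$ is dense in
$\Gamma$.  By \eqref{eq:omega}, the $i$th orthogonal complement of $\Gamma$ is
its $\omega$-complement, which does not depend on $i$.

(c) Conjugate by powers of $G_0$ and $G_0'$.  The relation $UG_1=G_1'U$ holds on
$\cH^\infty$ by differentiation in $t$, and extends by density.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

This is a multijet transversality argument.  Suppose that a family $\mathbf y$ of
derivatives of $a$ at $\mathbf x$ has defect at least $s=nN+1$.  Choose a
transcendence basis within $\mathbf y$, and take the minimal polynomials of $s$
other members over the subfield generated by $\K_{\mathbf x}$ and this basis.
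Clearing denominators gives integer polynomials $P=(P_1,\ldots,P_s)$ with
\begin{equation}
 P(\mathbf c(\mathbf x),\mathbf y)=0,\qquad
 \rank\partial_{\mathbf y}P(\mathbf c(\mathbf x),\mathbf y)=s.
 \label{eq:bad}
\end{equation}
Here $\mathbf c$ is a finite list of derivatives of fixed coefficients.  The rank
statement holds because minimal polynomials have simple roots.

There are countably many choices of $N$, charts, derivative indices, $\mathbf c$,
and $P$.  For each choice, \eqref{eq:bad} defines a smooth submanifold $Y$ of
codimension $s$ in the space of pairs $(\mathbf x,\mathbf y)$.

Let $(f_j)$ have dense span.  Each $\mathbf x$ has a neighborhood $O$ on which
the jets of finitely many functions $f_1,\ldots,f_J$ span all $N$-tuples of jets
of the relevant order.  Cover $Y$ by countably many compact subsets $Y_0$, each
lying over such an $O$.  For fixed $f$, consider the map sending
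$(\mathbf x,t)\in O\times\R^J$ to $\mathbf x$ and the chosen derivatives of
$\exp(f+\sum_jt_jf_j)$ at $\mathbf x$.  It is a submersion.  The preimage of $Y$
has dimension $nN+J-s<J$, so its projection to $\R^J$ is null.

The set of $f$ for which the derivatives of $e^f$ avoid $Y_0$ is therefore dense.
It is open because $Y_0$ is compact.  It has probability one, as we see by
conditioning on $(\zeta_j)_{j>J}$.  A countable intersection completes the proof.
\qed

\subsection{Commutator symbols}

From now on $\Sigma$ is free.  Symbols are taken with the convention
$\partial\mapsto\xi$.  The symbol of $G$ satisfies
$\sigma_G(\xi)^2=\xi\wedge\iota_\xi$ on both sectors, where $\iota_\xi$ is
contraction using $g$.  Define operators on all sections of $\cE$ by
\[
 L_0=G_0^2-\delta_{g_0}\dd,\qquad L_1=G_1^2-a^2\delta_g\dd,\qquad
 W_1=L_1,\qquad W_{j+1}=[L_0,W_j].
\]
On exact fields $L_i=G_i^2$, so $W_j$ acts there as an element of $\cW_{2j}$.

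The operators $L_0$ and $L_1$ have the scalar principal symbols
$p_0=|\xi|_{g_0}^2$ and $p_1=a^2|\xi|_g^2=|\xi|_{g_1}^2$.  Hence $W_j$ has order
at most $j+1$, and its symbol of that order is the scalar
\[
 p_j=(\partial_\xi p_0\cdot\partial_x-\partial_xp_0\cdot\partial_\xi)^{j-1}p_1.
\]
Put $v=\partial_\xi p_0$, which is nonzero when $\xi\neq0$.  For $j\geq2$,
\begin{equation}
 p_j(x,\xi)=2a|\xi|_g^2\sum v^{\mu_1}\cdots v^{\mu_{j-1}}
 \partial_{\mu_1}\cdots\partial_{\mu_{j-1}}a+\rho_j,
 \label{eq:pj}
\end{equation}
where $\rho_j$ is a polynomial over $\K_x$ in $\xi$ and in the derivatives of $a$
of order less than $j-1$.

Give the variable $z_j$, $j\geq1$, the weight $j+1$.  For a real polynomial
$Q(z)$, form $Q(W)$ by ordering each monomial by increasing index.  If the
top-weight part $q$ of $Q$ has weight $\kappa$, then $Q(W)$ has order at most
$\kappa$, and its symbol of that order is $q(p)=q(p_1,p_2,\ldots)$.  Let $I_x$ be
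the set of weighted homogeneous polynomials $q$ such that $q(p(x,\cdot))=0$ on
$T_x^*M$.

We use four elementary properties of the defect.  It does not increase on passing
to a subfamily.  It does not increase on shrinking the base field.  It increases
by at most $e$ when $e$ numbers are adjoined to the base field.  It is
superadditive over disjoint subfamilies.

\begin{lemma}
\label{lem:defect}
Let $x_1,\ldots,x_N$ be distinct and let $m\geq1$.  At each $x_i$, take either all
derivatives of $a$ of order less than $m$, or the numbers
$p_1(x_i,\xi_i),\ldots,p_m(x_i,\xi_i)$ for some $\xi_i\neq0$.  The combined family
has defect at most $2nN$ over $\K_{\mathbf x}$.
\end{lemma}

\begin{proof}
Adjoin the coordinates of the $\xi_i$ to $\K_{\mathbf x}$.  Over this extension,
the derivatives of order less than $m$ at all the points have defect at most
$2nN$.  At a point of the second kind, choose $\mu$ with $v^\mu\neq0$, and replace
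$\partial_\mu^{j-1}a(x_i)$ by $p_j(x_i,\xi_i)$ for $j=1,\ldots,m$.  By
$p_1=a^2|\xi|_g^2$ and \eqref{eq:pj}, this does not change the algebraic closure
of the subfield generated.  Now pass to a subfamily and return to
$\K_{\mathbf x}$.
\end{proof}

\begin{lemma}
\label{lem:separation}
\begin{enumerate}
\item[(a)] Let $q_1,\ldots,q_{2n+1}$ be nonzero real polynomials in disjoint sets
of variables.  Only finitely many $x\in M$ admit $\xi\neq0$ with
$q_t(p(x,\xi))=0$ for all $t$.
\item[(b)] If $I_y\subset I_x$, then $x=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $N$ such points, and adjoin to $\K_{\mathbf x}$ the $e$ coefficients of
the $q_t$.  The numbers $p_j(x_i,\xi_i)$ then contain $(2n+1)N$ disjoint
algebraically dependent subfamilies.  Lemma~\ref{lem:defect} gives
$(2n+1)N\leq2nN+e$, so $N\leq e$.

(b) Suppose $x\neq y$.  Put $m=(4n+1)(n+1)$, and split $\{1,\ldots,m\}$ into
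$4n+1$ blocks of size $n+1$.  Let $\FF$ be generated over $\K_{(x,y)}$ by the
derivatives of $a$ at $y$ of order less than $m$.  For $j\leq m$, the
$p_j(y,\cdot)$ are homogeneous polynomials over $\FF$ in $n$ variables.  So each
block satisfies a nonzero weighted homogeneous relation over $\FF$.  These
relations lie in $I_y$, hence in $I_x$.  For any $\xi\neq0$, the numbers
$p_j(x,\xi)$, $j\leq m$, therefore have defect at least $4n+1$ over $\FF$.
Together with the derivatives at $y$, they have defect at least $4n+1$ over
$\K_{(x,y)}$.  This contradicts Lemma~\ref{lem:defect} with $N=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:locality}}

If $F$ has finite support, then $\cW_rF$ consists of distributions of order
$r+O(1)$ supported on that set.  Its dimension is $O(r^n)$.

Conversely, let $\dim\cW_rF=O(r^\nu)$, with $\nu$ a positive integer.  Put
\[
 m=(2n+1)(\nu+1),\qquad J=m+3,\qquad \widetilde F=W_JF.
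\]
Then also $\dim\cW_r\widetilde F=O(r^\nu)$.

\medskip\noindent\emph{Step 1: the singular support is finite.}
Split $\{1,\ldots,m\}$ into $2n+1$ blocks of size $\nu+1$.  In one block there
are $\binom{r+\nu+1}{\nu+1}$ ordered monomials in the $W_j$ of degree at most
$r$.  They send $F$ into $\cW_{2mr}F$, which has smaller dimension for large $r$.
So each block $t$ has a nonzero polynomial $Q_t$ with $Q_t(W)F=0$.  Similarly it
has a nonzero $\widetilde Q_t$ with $\widetilde Q_t(W)\widetilde F=0$.  Let $S$
and $\widetilde S$ be the finite sets given by Lemma~\ref{lem:separation}(a) for
the top-weight parts $q_t$ and $\widetilde q_t$.

Microlocal elliptic regularity states that, if $PF=0$, the wave front set of $F$
lies where the principal symbol of $P$ is not invertible
\cite[\S18.1]{hormander}.  Hence $F$ is smooth outside $S$.

Suppose that $F$ does not vanish outside $S$.  Choose
$x\notin S\cup\widetilde S$ with $F(x)\neq0$.  Both sectors have positive degree,
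so some covector $\xi_0$ with rational coordinates has
$\sigma_G(\xi_0)^2F(x)\neq0$.  A rational linear change of coordinates does not
change the subfield generated by the derivatives of a function up to a given
order.  We may thus assume $\xi_0=\dd x^1$.  Choose $Q$ among the $Q_t$ and
$\widetilde Q$ among the $\widetilde Q_t$ whose top-weight parts $q$ and
$\widetilde q$ do not vanish at $p(x,\xi_0)$.  Let $\kappa$ and
$\widetilde\kappa$ be their weights.  Near $x$, the smooth field $F$ solves
\begin{equation}
 Q(W)F=0,\qquad \widetilde Q(W)W_JF=0.
 \label{eq:two}
\end{equation}
We will use the first equation to solve for derivatives of $F$, and the second to
solve for derivatives of $a$.

\medskip\noindent\emph{Step 2: the dependence on $a$.}
Say that $\sum_{|\gamma|\leq d}c_\gamma\partial^\gamma$ has \emph{class} $(d,s)$
if the entries of $c_\gamma$ are polynomials in derivatives of the fixed
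coefficients and in derivatives of $a$ of order at most $s+d-|\gamma|$.  The
constants in these polynomials are taken from the subfield generated by the
coefficients of $Q$ and $\widetilde Q$.  By Leibniz' rule, a product of operators
of classes $(d,s)$ and $(d',s)$ has class $(d+d',s)$.

Both $L_0$ and $L_1$ have class $(2,0)$, so $W_j$ has class $(2j,0)$.  Since its
order is at most $j+1$, it has class $(j+1,j-1)$.  Therefore $Q(W)$ has class
$(\kappa,m)$, and $\widetilde Q(W)$ has class $(\widetilde\kappa,m)$.

In $L_1F=G(aG(aF))-a^2\delta_g\dd F$, second derivatives of $a$ occur only in
\[
 a\sum_{\mu,\mu'}(\partial_\mu\partial_{\mu'}a)\,
 \sigma_G(\dd x^\mu)\sigma_G(\dd x^{\mu'})F.
\]
Expand $W_J$ as a combination of the words $L_0^{J-1-i}L_1L_0^i$.  Such a word
differentiates $a$ at most $2J-2i$ times, and the word with $i=0$ has coefficient
one.  Since $2J>m$, it follows that
\begin{equation}
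 \widetilde Q(W)W_JF=
 \sum_{|\gamma|=\widetilde\kappa+2J}\widetilde b_\gamma\,\partial^\gamma a
 +\mathcal R,\qquad
 \sum_\gamma\widetilde b_\gamma\xi^\gamma
 =a\,\widetilde q(p)\,p_0^{J-1}\,\sigma_G(\xi)^2F.
 \label{eq:top}
\end{equation}
The remainder $\mathcal R$ is a polynomial in derivatives of the fixed
coefficients, derivatives of $a$ of order less than $\widetilde\kappa+2J$, and
derivatives of $F$ of order at most $\widetilde\kappa+J+1$.  The last bound holds
because $W_J$ has order at most $J+1$.

\medskip\noindent\emph{Step 3: counting Taylor coefficients.}
Let $\FF$ be $\K_x$ with the coefficients of $Q$ and $\widetilde Q$ adjoined.  Let
$\FF_R$ be generated over $\FF$ by
\[
 \partial^\gamma a(x)\quad(|\gamma|\leq R)
 \qquad\text{and the components of}\qquad
 \partial^\gamma F(x)\quad(|\gamma|\leq R-m-1).
\]
Take $R$ large, and write $q(p)=\sum_{|\gamma|=\kappa}b_\gamma\xi^\gamma$.

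Apply $\partial^\beta$ to the first equation in \eqref{eq:two}, with
$|\beta|=R-m-1-\kappa$.  The derivatives of $a$ that occur have order at most
$m+\kappa+|\beta|=R-1$.  So, componentwise,
\begin{equation}
 \sum_{|\gamma|=\kappa}b_\gamma(x)\,\partial^{\gamma+\beta}F(x)\in\FF_{R-1}.
 \label{eq:recF}
\end{equation}
Next apply $\partial^\beta$ to the second equation, with
$|\beta|=R-\widetilde\kappa-2J$.  The derivatives of $F$ that occur have order at
most $R-J+1=R-m-2$.  So \eqref{eq:top} gives, componentwise,
\begin{equation}
 \sum_{|\gamma|=\widetilde\kappa+2J}\widetilde b_\gamma(x)\,
 \partial^{\gamma+\beta}a(x)\in\FF_{R-1}.
 \label{eq:reca}
\end{equation}

The coefficients in \eqref{eq:recF} and \eqref{eq:reca} lie in $\FF_{R-1}$.  By
the choice of $\xi_0$, the coefficient for which $\partial^\gamma$ is a pure power
of $\partial_1$ is nonzero in \eqref{eq:recF} and in some component of
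\eqref{eq:reca}.  Induction on $\gamma_1$ now shows that $\FF_R$ is generated
over $\FF_{R-1}$ by those top-order derivatives $\partial^\gamma F(x)$ with
$\gamma_1<\kappa$ and those $\partial^\gamma a(x)$ with
$\gamma_1<\widetilde\kappa+2J$.  There are $O(R^{n-2})$ of them.  Hence $\FF_R$
has transcendence degree $O(R^{n-1})$ over $\K_x$.

Freeness makes this degree at least $\binom{R+n}{n}-n$, which is a contradiction
for large $R$.  So $\supp F\subset S$, and (a) is proved.

\medskip
For (b), fix a linear form $e$ on the fiber at $x'$.  There is
$T\in\cH^{-\infty}$ with $e((UF)(x'))=\omega(F,T)$ for all $F\in\cH^\infty$.  Then
\[
 \omega(F,G_{i_1}\cdots G_{i_r}T)
 =(-1)^r\,e\bigl((G'_{i_r}\cdots G'_{i_1}UF)(x')\bigr).
\]
The right side is a linear function of a jet of $UF$ at $x'$ of order $O(r)$.  So
$T$ has polynomial growth, and it has finite support by (a).  Finally
$\dd\alpha=G_0u$, where $u$ is obtained from $\alpha$ by a bundle isomorphism,
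and $\omega(G_0u,T)=\langle u,T\rangle_0$.  Letting $e$ run through a basis proves
(b). \qed

\subsection{From intertwiners to maps of points}

In this subsection and the next, $U$ is an intertwiner from the free system
$\Sigma$ to a system $\Sigma'$.  We treat two cases together: the
\emph{commutant case}, in which $\Sigma'=\Sigma$, and the \emph{invertible case},
in which $U$ is invertible.

Put $L_i'=G_i'^2-\delta_{g_i'}\dd$, and define $W_j'$, $p_j'$, and $I'_{x'}$ as
before.  On exact fields, $W_j$ and $W_j'$ are the same noncommutative polynomial
in the generators.  In the commutant case $p_j'=p_j$, so $I'_{x'}=I_{x'}$.

\begin{lemma}
\label{lem:points}
There is a map $\varphi:M'\to M$ such that $\supp U^*F'\subset\{\varphi(x')\}$ for
every exact $F'$ supported at $x'$.  In the commutant case one can take
$\varphi=\mathrm{id}$.
\end{lemma}

\begin{proof}
Let $T$ be an exact field of finite support, and let $q$ be homogeneous of weight
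$\kappa$.  We claim that
\begin{equation}
 q\in\bigcap_{x\in\supp T}I_x
 \quad\Longleftrightarrow\quad
 \exists C\ \forall r\geq0:\ \ q(W)^rT\in\cH^{-C-r(\kappa-1)}.
 \label{eq:loss}
\end{equation}
Indeed, near a support point $x$, the field $T$ is a vector-valued polynomial in
$\partial$ applied to the Dirac mass.  Its Sobolev regularity is minus the degree
of this polynomial, up to a constant.  The operator $q(W)$ multiplies the leading
homogeneous part by the scalar polynomial $q(p(x,\cdot))$.  It therefore raises
the degree by exactly $\kappa$ if $q\notin I_x$, and by at most $\kappa-1$ if
$q\in I_x$.  This proves \eqref{eq:loss}.  The same proof applies in $\Sigma'$.

Let $F'\neq0$ be exact and supported at $x'$, and put $F=U^*F'$.  By
Lemma~\ref{lem:adjoint}, $F$ has polynomial growth.  By
Theorem~\ref{thm:locality}(a), its support is finite.  Since $U^*$ preserves
Sobolev classes, \eqref{eq:loss} gives
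\[
 I'_{x'}\subset\bigcap_{x\in\supp F}I_x.
\]
In the commutant case, Lemma~\ref{lem:separation}(b) now gives
$\supp F\subset\{x'\}$.

In the invertible case $F\neq0$, and the inclusion is an equality.  Some
$y\in\supp F$ then has $I_y=I'_{x'}$.  Otherwise, choose
$q_x\in I_x\setminus I'_{x'}$ for every $x\in\supp F$.  The product of the $q_x$
lies in every $I_x$.  It does not lie in $I'_{x'}$, because polynomials on
$T^*_{x'}M'$ form an integral domain.  This contradicts the equality.

So $I_y\subset I_x$ for every $x\in\supp F$, and Lemma~\ref{lem:separation}(b)
gives $\supp F=\{y\}$.  By the same lemma, the equation $I_y=I'_{x'}$ determines
$y$ independently of $F'$.  Put $\varphi(x')=y$.
\end{proof}

\begin{lemma}
\label{lem:pointwise}
The map $\varphi$ is smooth, and there is a smooth bundle map
$A:\varphi^*\cE\to\cE'$ with $(UF)(x')=A(x')F(\varphi(x'))$ for all
$F\in\cH^\infty$.
\end{lemma}

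\begin{proof}
Let $u$ be a smooth section of $\cE$, and let $u'$ be a vector-valued Dirac mass
at $x'$.  By \eqref{eq:omega} and Lemma~\ref{lem:adjoint},
\[
 \langle u',UG_0u\rangle_0'=-\omega'(UG_0u,G_0'u')
 =-\langle u,U^*G_0'u'\rangle_0.
\]
By Lemma~\ref{lem:points}, the value $(U\dd\alpha)(x')$ therefore depends only on
a finite jet of $\alpha$ at $\varphi(x')$.  The order of this jet is bounded
independently of $x'$, by Lemma~\ref{lem:adjoint}(c) and Sobolev embedding.

We first show that $\varphi$ is continuous in the invertible case.  There $U$ maps
$\cH^\infty$ onto $\cH'^\infty$, so some $\alpha$ has $(U\dd\alpha)(x')\neq0$.
After a cutoff, $\alpha$ is supported in any prescribed neighborhood of
$\varphi(x')$.  For $y'$ near $x'$ we still have $(U\dd\alpha)(y')\neq0$.  So
$\varphi(y')$ lies in that neighborhood.

In both cases we can now write, locally,
\[
 (U\dd\alpha)(x')=\sum_{|\gamma|\leq s}c_\gamma(x')\,
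 (\partial^\gamma\alpha)(\varphi(x')).
\]
Testing on monomials of increasing degree shows that the $c_\gamma$ are
continuous.  Suppose that a coefficient of order $s$ is nonzero somewhere.  For
suitable $\xi$ and $\alpha_0$, the complexified potential
$\alpha=e^{\mathrm i\lambda\xi\cdot x}\alpha_0$ then gives
$\|U\dd\alpha\|_{L^2}\geq c\lambda^s$ for large $\lambda$, with $c>0$.  Since
$\|\dd\alpha\|_{L^2}=O(\lambda)$, we can take $s\leq1$.

Suppose next that $\dd\alpha$ vanishes at $x=\varphi(x')$.  Then the affine
Taylor polynomial of $\alpha$ at $x$ is closed.  It agrees near $x$ with a global
closed form: in positive degree it is locally exact, and in degree zero it is
constant and $\tau$ is trivial.  Hence $(U\dd\alpha)(x')=0$.  This proves the
formula with some linear map $A(x')$.

The coordinate forms $\dd x^I$ in either sector are locally restrictions of exact
fields.  Testing on them shows that $A$ is smooth.

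It remains to show that $\varphi$ is smooth in the invertible case.  Choose $I$
with $A(x')\dd x^I\neq0$.  For $\mu\in I$, the form $x^\mu\dd x^I$ is locally
exact, and testing on it shows that $\varphi^\mu$ is smooth near $x'$.  For
$\mu'\notin I$, fix $\mu\in I$ and test on
\[
 \dd\bigl(x^{\mu'}x^\mu\dd x^{I\setminus\mu}\bigr)
 =\pm x^{\mu'}\dd x^I+x^\mu\,\dd x^{\mu'}\wedge\dd x^{I\setminus\mu}.
\]
The second term has a smooth image under the formula, so $\varphi^{\mu'}$ is
smooth too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauge}}

\begin{lemma}
\label{lem:closed}
Let $C:\Lambda^r\to\Lambda^{r'}$ be a smooth bundle map over an open subset of
$\R^n$, with $1\leq r\leq n$ and $0\leq r'\leq r$.  Suppose that $C\dd\alpha$ is
closed for every compactly supported $\alpha$.  If $r'<r$, then $C=0$.  If
$r'=r$, then $C$ is multiplication by a function, which is locally constant when
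$r<n$.
\end{lemma}

\begin{proof}
Oscillatory test forms give $\xi\wedge C(\xi\wedge\eta)=0$ for all $\xi,\eta$.
For independent $\xi_1,\ldots,\xi_r$, the form $C(\xi_1\wedge\cdots\wedge\xi_r)$
is thus annihilated by each $\xi_j\wedge$.  So it is divisible by
$\xi_1\wedge\cdots\wedge\xi_r$.  This proves the first claim.

If $r'=r$, every decomposable form is an eigenvector.  At each point the
eigenvalue is a continuous function with finitely many values on the connected
Grassmannian.  So $C$ is a scalar $c$.  Closedness then gives
$\dd c\wedge\eta=0$ for every $r$-form $\eta$, and hence $\dd c=0$ if $r<n$.
\end{proof}

\noindent\emph{Carrier, metrics, and degree.}
Consider the invertible case.  Smooth exact fields take arbitrary values on any
finite set, and $U$ maps $\cH^\infty$ onto $\cH'^\infty$.  So every $A(x')$ is
surjective, and
\begin{equation}
 \#\varphi^{-1}(x)\cdot\rank\cE'\leq\rank\cE=\binom{n+1}{k}
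 \qquad(x\in M).
 \label{eq:rank}
\end{equation}
Apply $UL_i=L_i'U$ to the exact field
$\dd(e^{\mathrm i\lambda\xi\cdot x}\alpha_0)$.  The terms of order $\lambda^3$
give
\[
 \bigl(|\xi|_{g_i}^2-|\varphi^*\xi|_{g_i'}^2\bigr)A(\xi\wedge\alpha_0)=0.
\]
At each point, $\xi\mapsto A(\xi\wedge\cdot)$ is a nonzero linear map.  Hence
$|\varphi^*\xi|_{g_i'}=|\xi|_{g_i}$ for a dense set of $\xi$, and so for all
$\xi$.  Thus $\varphi$ is a submersion.  Its fibers are finite by
\eqref{eq:rank}.  Therefore $n'=n$, the map $\varphi$ is a covering, and
$g_i'=\varphi^*g_i$.

Since $k,k'\leq(n+1)/2$, inequality \eqref{eq:rank} gives $k'\leq k$.  If $k'<k$,
Lemma~\ref{lem:closed} makes the $B'$ component of $A$ vanish, contrary to
surjectivity.  So $k'=k$, and \eqref{eq:rank} shows that $\varphi$ has one sheet.

In both cases we may now assume that $M'=M$, $\varphi=\mathrm{id}$, $k'=k$, and
$g_i'=g_i$.

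\medskip\noindent\emph{Sectors, twist, and impedance.}
Write $U(B,D)=(B',D')$.  Lemma~\ref{lem:closed} gives
\[
 B'=c_1B+c_2D,\qquad\text{with }c_2=0\text{ if }k<l.
\]
Here $c_1$ and $c_2$ are parallel sections of $\operatorname{Hom}(\tau,\tau')$ and
$\operatorname{Hom}(\tau\otimes o,\tau')$.  In particular each has constant
absolute value.

Let $E_i,H_i$ and $E_i',H_i'$ be given by \eqref{eq:constitutive} in medium $i$.
The first component of $UG_i=G_i'U$ says that $E_i'-c_1E_i+(-1)^kc_2H_i$ is
closed.  This form has degree $k-1$ and depends pointwise on $(B,D)$, so it
vanishes by Lemma~\ref{lem:closed}.  By \eqref{eq:constitutive}, this means
\begin{equation}
 D'=c_1\frac{Z_i}{Z_i'}\,D-(-1)^k\frac{c_2}{Z_iZ_i'}\,B\qquad(i=0,1).
 \label{eq:Dprime}
\end{equation}
If $k=l$, then $l<n$, and Lemma~\ref{lem:closed} makes both coefficients in
\eqref{eq:Dprime} locally constant.  Recall that $Z_1=Z$ is nonconstant in this
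situation.

In the commutant case $Z_i'=Z_i$.  So $c_2=0$ in every degree, and $U=c_1I$.  By
Lemma~\ref{lem:adjoint}(b), the projection onto a closed invariant subspace is
therefore a scalar, so it is $0$ or $I$.  This proves (a).

In the invertible case, $c_1$ and $c_2$ cannot both be nonzero, since then
$Z_1/Z_1'$ and $Z_1Z_1'$ would both be constant.  After exchanging sectors in
$\Sigma'$ if necessary, we have $c_2=0$ and $c_1\neq0$.  This identifies $\tau'$
with $\tau$, and gives
\[
 B'=c_BB,\qquad D'=c_DD,\qquad c_D=c_BZ_i/Z_i'\quad(i=0,1),
\]
with $c_B$ a nonzero constant.  Consequently $H_i'=c_DH_i$.  The second component
of $UG_i=G_i'U$ reads $c_D\,\dd H_i=\dd(c_DH_i)$, so $\dd c_D\wedge H_i=0$.  At
any point, $H_i$ is an arbitrary form of degree $l-1<n$.  Hence $c_D$ is
constant, and \eqref{eq:gauge} holds.  This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sensor}}

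The closed span of the states $S_wF_0$ is a nonzero invariant subspace.  The
common kernel of the functionals $\psi S_w$ is a proper closed invariant
subspace.  Theorem~\ref{thm:gauge}(a) therefore shows that $(\Sigma,F_0,\psi)$ is
minimal.

Let $\Gamma\subset\cH\oplus\cH'$ be the closed span of the pairs
$(S_wF_0,S_w'F_0')$.  It is invariant under both forward evolutions.  Equality of
the records gives
\begin{equation}
 \psi(S_wF)=\psi'(S_w'F')\qquad\text{for all }(F,F')\in\Gamma\text{ and all }w.
 \label{eq:record}
\end{equation}
Since the second experiment is minimal, $\Gamma$ contains no pair $(0,F')$ with
$F'\neq0$.

By Lemma~\ref{lem:adjoint}(b), the orthogonal projection $\Pi$ onto $\Gamma$ is an
intertwiner, and so are its four blocks.  By Theorem~\ref{thm:gauge}(a), its block
$\cH\to\cH$ is a scalar $c$.  If $c=0$, then $\Gamma$ is orthogonal to
$\cH\oplus0$, contrary to $F_0\neq0$.  Hence $\Pi(F,0)=c\,(F,UF)$ for an
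intertwiner $U$.  The graph of $U$ lies in $\Gamma$.  It equals $\Gamma$, because
$\Gamma$ meets $0\oplus\cH'$ trivially.  In particular $UF_0=F_0'$, and
$\psi'U=\psi$ by \eqref{eq:record}.

Since $\psi\neq0$, we have $U\neq0$.  By Lemma~\ref{lem:adjoint}(a) and
Theorem~\ref{thm:gauge}(a), $U^*U$ is a positive scalar.  So $U$ is injective with
closed range.  The range contains every $S_w'F_0'$, and these span a dense
subspace by minimality.  Thus $U$ is invertible, and
Theorem~\ref{thm:gauge}(b) shows that it is a gauge equivalence. \qed

\end{document}
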